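\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}

\title{Identifying treatment effects under association similarity without categorywise dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{boussim} showed that association similarity and a binary instrument identify the distributions of categorical potential outcomes, provided the instrument strictly shifts every category toward treatment. This paper weakens that requirement and then removes it. Under a likelihood ratio ordering that permits shifts of the wrong sign, the distributions are identified if and only if at most one category is unaffected by the instrument. The result extends to arbitrary outcome spaces, and a testable version needs no assumption beyond the original ones. I also determine exactly which sign patterns of the shifts guarantee identification. With $q$ categories and unrestricted signs, a binary instrument leaves at least $2^{q-1}$ observationally equivalent solutions on an open set of data. With a third instrument value, an explicit rank condition gives identification in closed form without any sign restriction, and this condition holds for almost every population.
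\end{abstract}

\section{Introduction}

An instrument need not push everyone the same way. A subsidy that draws most households into a program may drive a few out of it and leave some groups untouched. When the outcome has many categories, it is demanding to ask that the instrument raise participation in each of them.

\citet{boussim} makes this demand in order to identify population treatment effects on unordered outcomes. His central assumption, association similarity, says that the two potential outcomes have the same odds ratios with the treatment decision. His Theorem~1 proves point identification under \emph{strict categorywise dominance}: the instrument lowers every untreated cell of the observed table and raises every treated cell. The theorem does not cover a table in which even one cell stays put or moves the other way. It also leaves open whether the identifying equations have a solution for a given table.

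This paper studies how much of dominance is needed. There are four main results.

Theorem~\ref{t:main} replaces dominance by a weak monotone likelihood ratio ordering of the missing cells. Under this ordering, identification holds if and only if the instrument leaves at most one category unaffected. The theorem contains Boussim's as a special case, and it also covers continuous, mixed and vector outcomes.

Theorem~\ref{t:test} reaches the same conclusion under Boussim's three assumptions alone, from a testable condition. For every number of categories, this condition covers an open set of tables that violate dominance. A companion result shows that a solution always exists under strict dominance.

Theorem~\ref{t:signs} lists all the sign patterns that guarantee identification. In particular, exactly one unaffected category is enough, whichever way the others move. Without sign restrictions, the largest number of solutions that survives perturbation of the data grows exponentially with the number of categories.

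Theorem~\ref{t:three} removes dominance altogether when the instrument takes three values. A testable rank condition, satisfied by almost every population, then delivers both distributions through linear equations.

Two limits should be stated. When some shifts have the wrong sign, the ordering in Theorem~\ref{t:main} is an additional assumption about unobservables; Theorems~\ref{t:test}--\ref{t:three} do not impose it. Also, for a binary instrument I do not give a closed-form criterion that decides identification for every individual table.

\section{Related Literature}

The closest work is \citet{boussim}, which builds on the notion of discrete dependence in \citet{geenens}. I take from it the model, the product form of association similarity, the reduction to two multipliers, and the idea of assembling a population from compliance strata. Its uniqueness proof uses diagonal dominance of a Jacobian, which can fail when a shift changes sign. The proof here compares two solutions directly through exact identities.

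The likelihood ratio ordering is modeled on the condition that \citet{ch05,ch13} use with rank similarity. Boussim mentions that condition as an analogy for dominance. \citet{cfhw} identify the distributions of a scalar outcome by holding a local dependence parameter fixed across instrument values, and \citet{liu} identify the effect on the treated by restricting a selection model. Those assumptions differ from association similarity, which compares treatment states.

The weak form of dominance is the testable implication of the no-defiers assumption of \citet{ia}; see \citet{bp} and \citet{k15}. \citet{dc} allows defiers when the target is a local effect. Lemma~\ref{l:attain} below is a compatibility check of the kind studied by \citet{bp}, \citet{k21} and \citet{song}. I claim no novelty for it, and prove it in the form needed. That surplus equations typically turn local into global identification is a familiar principle \citep{mcmanus}. Theorem~\ref{t:three} gives an explicit condition and solution for the present model.

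\section{Framework and discrete dependence}

\subsection{Potential outcomes and latent probability tables}

The treatment $D$ is binary, and so is the instrument $Z$ until Section~\ref{s:three}. The data are $(Y,D,Z)$, with $D=D_Z$ and $Y=Y_D$. Outcomes lie in $\mathcal C=\{1,\dots,q\}$, $q\ge2$. The target is $\pi=(\pi_0,\pi_1)$, where $\pi_{dk}=\Prb(Y_d=k)$. Write
\[
\begin{aligned}
a_{zk}&=\Prb(Y_0=k,D_z=0), &\qquad x_{zk}&=\Prb(Y_0=k,D_z=1),\\
b_{zk}&=\Prb(Y_1=k,D_z=1), & y_{zk}&=\Prb(Y_1=k,D_z=0),
\end{aligned}
\]
and put $p_z=\sum_kb_{zk}$ and $m_{zk}=a_{zk}b_{zk}$. The next three assumptions are Boussim's.

\begin{assumption}[Instrument validity]\label{a:iv}
Each value of $Z$ has positive probability, and $Z$ is independent of the vector of all potential outcomes and potential treatments.
\end{assumption}

\begin{assumption}[Interior tables]\label{a:pos}
All cells $a_{zk},b_{zk},x_{zk},y_{zk}$ are positive.
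\end{assumption}

\begin{assumption}[Association similarity]\label{a:sim}
For each $z$, the tables of $(Y_0,D_z)$ and $(Y_1,D_z)$ have equal odds ratios.
\end{assumption}

By Assumption~\ref{a:iv}, the cells $a_{zk}$ and $b_{zk}$ are observed. I call them the \emph{table}, and consider only tables with positive cells. The odds of treatment are $x_{zk}/a_{zk}$ given $Y_0=k$ and $b_{zk}/y_{zk}$ given $Y_1=k$. Assumption~\ref{a:sim} makes these proportional. That is, there are multipliers $\lambda_z>0$ with
\begin{equation}\label{e:prod}
x_{zk}y_{zk}=\lambda_zm_{zk}\qquad\text{for all }z,k.
\end{equation}

Define the observed \emph{shifts}
\[
\alpha_k=a_{0k}-a_{1k},\qquad \beta_k=b_{1k}-b_{0k}.
\]
They are Boussim's $\Delta q^0_k$ and $\Delta q^1_k$, and each sums to $p_1-p_0$. Strict dominance means $\alpha,\beta>0$ in every category, and \emph{weak dominance} means $\alpha,\beta\ge0$. A category is \emph{inert} if $\alpha_k=\beta_k=0$. Let $N$ be the set of inert categories.

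\subsection{Completions and the identified set}

A \emph{completion} of a table is a pair of distributions $\pi$ such that $x_z=\pi_0-a_z$ and $y_z=\pi_1-b_z$ are positive and satisfy \eqref{e:prod} for some multipliers. Equivalently, it is a positive solution of \eqref{e:prod} with
\begin{equation}\label{e:lin}
x_1=x_0+\alpha,\qquad y_1=y_0-\beta,\qquad \sum_kx_{0k}=p_0,\qquad \sum_ky_{0k}=1-p_0 .
\end{equation}
A completion specifies four pairwise distributions, which must still come from one joint law. Write $v^-=\max(-v,0)$.

\begin{lemma}[Identified set]\label{l:attain}
Under Assumptions~\ref{a:iv}--\ref{a:sim}, the sharp identified set for $\pi$ consists of the completions that satisfy
\begin{equation}\label{e:attain}
\sum_k\alpha_k^-\le\sum_k\min(b_{0k},y_{1k}),\qquad
\sum_k\beta_k^-\le\sum_k\min(a_{1k},x_{0k}).
\end{equation}
\end{lemma}

Under weak dominance, \eqref{e:attain} is automatic.

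\subsection{General outcomes}

Lemma~\ref{l:attain} and Theorem~\ref{t:main} also hold when $\mathcal C$ is any measurable space with a $\sigma$-finite measure $\nu$. Cells are then densities, sums are integrals, and statements about all categories apply outside a $\nu$-null set. Association similarity is defined by \eqref{e:prod}. Call $N$ \emph{divisible} if it is the union of two disjoint sets of positive measure. For categorical outcomes, this means that at least two categories are inert.

\section{Identification results}

\subsection{Point identification}

For any completion, define $s_k=x_{1k}/x_{0k}$ and $t_k=y_{0k}/y_{1k}$.

\begin{assumption}[Monotone likelihood ratio]\label{a:mlr}
For all $k$ and $l$, $s_lt_k\ge1$. Equivalently,
\[
\frac{\Prb(D_1=1\mid Y_0=l)}{\Prb(D_0=1\mid Y_0=l)}
\ \ge\
\frac{\Prb(D_1=0\mid Y_1=k)}{\Prb(D_0=0\mid Y_1=k)} .
\]
\end{assumption}

Since $s_k-1$ has the sign of $\alpha_k$ and $t_k-1$ has the sign of $\beta_k$, weak dominance says that the number one separates the two sides. Assumption~\ref{a:mlr} asks only that some number separate them, and that number need not be known.

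\begin{theorem}[Global identification]\label{t:main}
Let the outcome space be arbitrary. In the model defined by Assumptions~\ref{a:iv}--\ref{a:mlr}, $\pi$ is identified if and only if $N$ is not divisible. If $N$ is divisible, the identified set is uncountable. When the table satisfies weak dominance, the same conclusions hold under Assumptions~\ref{a:iv}--\ref{a:sim} alone.
\end{theorem}

Boussim's theorem is the case of finite $\mathcal C$ and $\alpha,\beta>0$. From here on the outcome is categorical. The next condition depends only on the table.

\begin{condition}[Testable bound on negative shifts]\label{c:test}
The table has a completion such that
\[
\frac{\alpha_l}{x_{1l}}\ \ge\ \frac{(p_0+\alpha_k)\,\beta_k^-}{x_{1k}y_{1k}}\qquad\text{for all }k,l.
\]
\end{condition}

To verify the condition, it is enough to compute one completion that passes. Under weak dominance every completion passes.

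\begin{theorem}[Testable global identification]\label{t:test}
Suppose Assumptions~\ref{a:iv}--\ref{a:sim} and Condition~\ref{c:test} hold. Then $\pi$ is identified if and only if at most one category is inert.
\end{theorem}

The following criterion can be checked without solving any equation.

\begin{proposition}[Existence and uniqueness]\label{p:exist}
Take any table with $\alpha>0$, and set
\[
\gamma=\min_l\frac{\alpha_l}{p_0+\alpha_l},\qquad
\underline\lambda=\frac{1-p_1}{\sum_l m_{1l}/\alpha_l}.
\]
If
\begin{equation}\label{e:closed}
(p_0+\alpha_k)\,\beta_k^-\le\gamma\,\underline\lambda\,m_{1k}\qquad\text{for all }k,
\end{equation}
then the table has exactly one completion, and Condition~\ref{c:test} holds.
\end{proposition}

Inequality \eqref{e:closed} holds in a neighborhood of every table with $\alpha>0$ and $\beta\ge0$. So does \eqref{e:attain}, because $\sum_k\min(a_{1k},x_{0k})\ge\min(p_0,\min_ka_{1k})$. Taking a table with some $\beta_k=0$ gives, for every $q$, an open set of tables that violate weak dominance, are compatible with the model, and identify $\pi$. Relabeling the values of $Z$, of $D$, or of both gives mirror versions of these results.

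\subsection{Sign restrictions and partial identification}

Dominance restricts only the \emph{sign pattern} $(\sgn\alpha_k,\sgn\beta_k)_{k\le q}$. Call a pattern \emph{feasible} if some population satisfying Assumptions~\ref{a:iv}--\ref{a:sim} produces it. Call it \emph{identifying} if $\pi$ is identified, under those assumptions, in every such population.

\begin{theorem}[All identifying sign patterns]\label{t:signs}
A feasible sign pattern is identifying if and only if either
\begin{enumerate}
\item[(i)] exactly one category is inert; or
\item[(ii)] no category is inert, and the $2q$ shifts are all nonnegative or all nonpositive.
\end{enumerate}
\end{theorem}

Any further weakening of dominance must therefore use magnitudes, as Condition~\ref{c:test} does. Case (i) does not even require $p_0\ne p_1$. The next result describes the identified set when the shifts are unrestricted.

\begin{proposition}[Size of the identified set]\label{p:count}
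Maintain Assumptions~\ref{a:iv}--\ref{a:sim}. For Lebesgue-almost every table, the identified set has at most $\binom{2q-2}{q-1}$ elements. On a nonempty open set of tables with $p_1>p_0$, it has at least $2^{q-1}$ elements.
\end{proposition}

The two bounds agree for $q=2$. I do not know the exact maximum for larger $q$.

\subsection{A third instrument value}\label{s:three}

Now let $Z\in\{0,1,2\}$, with Assumptions~\ref{a:iv}--\ref{a:sim} imposed at all three values. If $Z$ has more values, any three can be used. Equation \eqref{e:prod} says that
\[
P_{zk}(\pi,\lambda)=(\pi_{0k}-a_{zk})(\pi_{1k}-b_{zk})-\lambda_zm_{zk}
\]
vanishes. Its only nonlinear term, $\pi_{0k}\pi_{1k}$, does not depend on $z$. Hence
\begin{equation}\label{e:linear}
P_{1k}=P_{0k},\quad P_{2k}=P_{0k}\quad(k\le q),\qquad \sum_k\pi_{0k}=\sum_k\pi_{1k}=1
\end{equation}
is a system of $2q+2$ linear equations in the $2q+3$ unknowns $(\pi,\lambda)$. Its coefficients are observed.

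\begin{condition}[Testable rank condition]\label{c:rank}
System \eqref{e:linear} has rank $2q+2$, so that its solutions form a line. At least two of the polynomials $P_{01},\dots,P_{0q}$ are linearly independent when restricted to this line.
\end{condition}

Under association similarity, all cells are determined by $\theta=(\pi_0,\pi_1,e)$, where $e_{zk}=\Prb(D_z=1\mid Y_1=k)$. This parameter lies in the product $\Theta$ of two open simplices and $(0,1)^{3q}$. The appendix shows that the values of $\theta$ generated by populations include an open set.

\begin{theorem}[Identification without dominance]\label{t:three}
Let $Z$ take three values, and suppose Assumptions~\ref{a:iv}--\ref{a:sim} hold. Under Condition~\ref{c:rank}, $\pi$ is identified and is obtained by solving linear equations. For every $q\ge2$, Condition~\ref{c:rank} holds outside a closed Lebesgue-null subset of $\Theta$.
\end{theorem}

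\section{Discussion of the conditions}

\subsection{Economic interpretation}

A defier has $D_0=1$ and $D_1=0$. The shift $\beta_k$ is the mass of compliers minus the mass of defiers with $Y_1=k$, and $\alpha_k$ is the same difference for $Y_0=k$. Assumption~\ref{a:mlr} allows defiers to outnumber compliers in some categories of one potential outcome. For example, an employer subsidy may raise the uninsured share by a tenth among people whose insured health would be poor. The assumption still holds if this is the largest such increase and the insured share grows by at least a tenth in every category of uninsured health.

Ruling out defiers and assuming $p_1>p_0$ is not enough for identification. If two categories contain no compliers under either potential outcome, both are inert, and Theorem~\ref{t:main} gives a continuum of solutions.

\subsection{Connection with rank similarity and sensitivity analysis}

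Assumption~\ref{a:mlr} can be written as $x_{1l}/y_{1k}\ge x_{0l}/y_{0k}$. The condition of \citet{ch05} is a strict inequality of the same form, with the observed densities $b$ and $a$ in place of $x$ and $y$. Under association similarity the relevant ordering concerns the missing cells.

Boussim models departures from association similarity by replacing $m_{zk}$ with $e^{h_{zk}}m_{zk}$. The proof of Proposition~\ref{p:exist} uses only the positivity of $m$. Under strict dominance, therefore, every departure $h$ has exactly one solution, and the existence requirement in his sharp sensitivity set never binds. In particular, no table satisfying strict dominance can refute association similarity.

\section{Estimation}

Suppose $Z$ is binary, sampling is i.i.d., and $s_lt_k>1$ for all $k,l$. Estimate $\pi$ by the completion of the sample table that satisfies Assumption~\ref{a:mlr}.

To see that this is well defined, put $u_z=\log\lambda_z$, $J_k=x_{1k}y_{0k}-x_{0k}y_{1k}>0$ and $v_k=x_{0k}x_{1k}y_{0k}y_{1k}/J_k$. Differentiating \eqref{e:prod}, as Boussim does, gives
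\[
dx_{0k}=v_k\Bigl(\frac{du_0}{y_{1k}}-\frac{du_1}{y_{0k}}\Bigr),\qquad
dy_{0k}=v_k\Bigl(\frac{du_1}{x_{0k}}-\frac{du_0}{x_{1k}}\Bigr).
\]
The Jacobian of the two totals in \eqref{e:lin} with respect to $u$ thus has determinant
\[
\sum_{k,l}\frac{v_kv_l}{y_{0k}x_{1l}}\,(s_lt_k-1)>0 .
\]
By the implicit function theorem, each nearby table has a completion that satisfies Assumption~\ref{a:mlr} strictly and depends smoothly on the table. By the proof of Theorem~\ref{t:main}, no other completion satisfies that assumption. The estimator therefore exists with probability tending to one, and the delta method gives root-$n$ asymptotic normality.

\section{Illustration: two binary outcomes}

Both examples are constructed. First take
\[
a_0=(.45,.45),\quad b_0=(.03,.07),\quad a_1=(.25,.25),\quad b_1=(.45,.05).
\]
Then $\alpha=(.2,.2)$, $\beta=(.42,-.02)$ and $p_0=.1$. Dominance fails, and at least a fifth of those treated at $Z=0$ are defiers. Here $\gamma=2/3$ and $\underline\lambda=.8$, so \eqref{e:closed} reads $.006\le1/150$ for $k=2$. The second inequality in \eqref{e:attain} reads $.02\le.1$. The table is compatible with the model and identifies $\pi_0\approx(.451,.549)$ and $\pi_1\approx(.915,.085)$.

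Next take, in units of $1/54$,
\begin{equation}\label{e:base}
a_0=(4,8),\quad b_0=(36,6),\quad a_1=(1,8),\quad b_1=(40,5),
\end{equation}
so that $\alpha=(3,0)$ and $\beta=(4,-1)$. Write $r=y_{02}$. Equation \eqref{e:prod} at $z=1$ is $(45-x_{02})(8-r)=x_{02}(1+r)$, which is the line $x_{02}=40-5r$. On this line,
\[
x_0=(2+5r,\,40-5r),\quad y_0=(12-r,\,r),\quad
x_1=(5+5r,\,40-5r),\quad y_1=(8-r,\,1+r).
\]
The equation at $z=0$ is $x_{01}y_{01}=3x_{02}y_{02}$, which becomes $5r^2-31r+12=0$. Its two simple roots $(31\pm\sqrt{721})/10$ lie in $(0,8)$, so both give completions. Both satisfy \eqref{e:attain} strictly. Thus $\pi$ is not identified.

\section{Conclusion}

Association similarity identifies population treatment effects well beyond the case of strict categorywise dominance. With a binary instrument, a likelihood ratio ordering suffices on any outcome space unless the inert set is divisible, and bounded negative shifts are covered by a testable condition. The identifying sign patterns can be listed completely. A third instrument value makes sign restrictions unnecessary for almost every population.

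\appendix
\section{Proofs}

Sections~\ref{ap:attain}--\ref{ap:main} allow a general outcome space. The category index is suppressed in pointwise formulas.

\subsection{Proof of Lemma~\ref{l:attain}}\label{ap:attain}

Every population satisfying the assumptions gives a completion. Fix a completion. In any joint law with its cells, let $f_k$ and $g_k$ be the masses of defiers with $Y_0=k$ and with $Y_1=k$. The masses in the other strata are then forced:
\[
\begin{array}{c|cccc}
(D_0,D_1)&(1,0)&(0,1)&(1,1)&(0,0)\\\hline
Y_0&f&f+\alpha&x_0-f&a_1-f\\
Y_1&g&g+\beta&b_0-g&y_1-g
\end{array}
\]
All entries are nonnegative exactly when
\begin{equation}\label{e:ranges}
\alpha^-\le f\le\min(a_1,x_0),\qquad \beta^-\le g\le\min(b_0,y_1).
\end{equation}
Both ranges have positive length, because all cells are positive. By convexity, the possible totals of $f$ and of $g$ fill two closed intervals. These intervals meet if and only if \eqref{e:attain} holds. Both totals equal the share of defiers, so \eqref{e:attain} is necessary.

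Conversely, choose $f$ and $g$ satisfying \eqref{e:ranges} with a common total $\varphi$. The two rows then have the same totals in each column, namely $\varphi$, $\varphi+p_1-p_0$, $p_0-\varphi$ and $1-p_1-\varphi$. Give the strata these probabilities. Within each stratum of positive probability, draw $Y_0$ and $Y_1$ independently from the normalized entries. Draw $Z$ independently of everything else. This population reproduces all the cells. \qed

\subsection{Auxiliary results}

\paragraph{Equations for one category.}
Put $M_z=\lambda_zm_z$ and $G=M_1-M_0+\alpha\beta$. Given $x_1=x_0+\alpha$ and $y_1=y_0-\beta$, the two equations \eqref{e:prod} are equivalent to
\begin{equation}\label{e:cat}
y_0=M_0/x_0,\qquad \alpha M_0/x_0-\beta x_0=G .
\end{equation}
If $\alpha>0$ or $\beta<0$, any root $x_0>0$ makes all four missing cells positive. Indeed, one of $x_1,y_1$ is then positive, and their product is $M_1>0$. The Jacobian determinant of $(x_0y_0,x_1y_1)$ with respect to $(x_0,y_0)$ is $J=\alpha y_0+\beta x_0$, and at a root
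\begin{equation}\label{e:J}
J^2=G^2+4\alpha\beta M_0 .
\end{equation}
Dividing the two equations \eqref{e:prod} also gives
\begin{equation}\label{e:ratio}
\frac{\lambda_1}{\lambda_0}=\frac{x_1a_0}{x_0a_1}\cdot\frac{y_1b_0}{y_0b_1}.
\end{equation}
The logarithm of the first factor has the sign of $\alpha$. That of the second has the sign of $-\beta$.

\paragraph{Comparison of two solutions.}
Consider two positive solutions in one category, the second marked by primes. Set
\[
\xi=x_z'-x_z,\qquad \eta=y_z'-y_z,\qquad w_z=\lambda_z'/\lambda_z-1 .
\]
The differences $\xi$ and $\eta$ do not depend on $z$. By \eqref{e:prod},
\begin{equation}\label{e:I0}
(1+\xi/x_z)(1+\eta/y_z)=1+w_z ,
\end{equation}
and both factors are positive. This equation can be written as $w_zy_z=\eta+\xi y_z'/x_z$, and also as $w_zx_z=\xi+\eta x_z'/y_z$. Subtracting across $z$ in each form gives
\begin{align}
w_0t-w_1&=\xi\,\frac{y_1'}{x_1y_1}\,(st'-1),\label{e:I1}\\
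w_1s-w_0&=\eta\,\frac{x_0'}{x_0y_0}\,(s't-1).\label{e:I2}
\end{align}

\begin{lemma}[Inert categories]\label{l:inert}
Suppose $N$ has positive measure and $\pi$ is a completion. Then $\lambda_0=\lambda_1$, and $\sgn\alpha=\sgn\beta$ in every category. If $N$ is not divisible, $\pi$ is the only completion. If $N$ is divisible, there are distinct completions $\pi^\mu$, $0<\mu<1$, that converge to $\pi$ as $\mu\uparrow1$.
\end{lemma}

\begin{proof}
Equation \eqref{e:ratio} on $N$ gives $\lambda_0=\lambda_1$. Off $N$, it then gives $\sgn\alpha=\sgn\beta\ne0$.

Off $N$, compare $\pi$ with any positive solution that has $w_0=w_1=w$. The numbers $s-1$, $t-1$, $st'-1$ and $s't-1$ all have the common sign of $\alpha$ and $\beta$. So \eqref{e:I1} and \eqref{e:I2} give
\begin{equation}\label{e:mono}
\sgn\xi=\sgn\eta=\sgn w\qquad\text{off }N .
\end{equation}

Suppose $N$ is not divisible and $\pi'$ is a completion. Its multipliers are also equal, so $w_0=w_1=w$. Exchanging $\pi$ and $\pi'$ if necessary, assume $w\ge0$. Each of $\xi$ and $\eta$ has total zero and has constant sign on $N$. By \eqref{e:mono}, $\xi\le0$ and $\eta\le0$ on $N$. Then \eqref{e:I0} forces $w=0$. Hence $\xi=\eta=0$ off $N$, and therefore also on $N$.

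Now suppose $N$ is the disjoint union of sets $N_1$ and $N_2$ of positive measure. Multiply both multipliers by $\mu\in(0,1)$. Off $N$ we have $\alpha\beta>0$, so the left side of the second equation in \eqref{e:cat} is a monotone bijection from $(0,\infty)$ to $\R$. There is thus a unique positive solution $(x',y')$, continuous in $\mu$ and in the observed cells. By \eqref{e:mono}, $x'<x$ and $y'<y$. The masses
\[
U=\int_{N^c}(x_0-x_0')\,d\nu,\qquad V=\int_{N^c}(y_0-y_0')\,d\nu
\]
are nonnegative. They tend to zero as $\mu\uparrow1$, by dominated convergence.

Let $A_i$ and $B_i$ be the totals of $x_0$ and $y_0$ on $N_i$. Define $\phi(r)=(rA_1+A_2)(B_1/r+B_2)$, and consider the equation
\[
\phi(r)=(A_1+A_2+U)(B_1+B_2+V)/\mu .
\]
Its right side exceeds $\phi(1)$ and tends to $\phi(1)$ as $\mu\uparrow1$. The function $\phi$ is strictly convex in $\log r$ and unbounded at both ends. On at least one side of $r=1$, it therefore rises strictly from $\phi(1)$ to infinity. Take the root $r(\mu)$ on that side, so that $r(\mu)\to1$. Put
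\[
\rho_2=\frac{A_1+A_2+U}{rA_1+A_2},\qquad \rho_1=r\rho_2,\qquad
x_z'=\rho_ix_z,\quad y_z'=\mu y_z/\rho_i\quad\text{on }N_i .
\]
The product equations hold on $N$, and the totals of $x_0$ and $y_0$ on $N$ rise by exactly $U$ and $V$. This defines a completion $\pi^\mu$, which tends to $\pi$. Different values of $\mu$ give different multipliers, and hence different completions.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{ap:main}

Steps 1--3 prove slightly more than is needed. Suppose $N$ is not divisible, $\pi$ is a completion satisfying Assumption~\ref{a:mlr}, and $\pi'$ is a completion with $s_k't_k'\ge1$ for each $k$. I show that $\pi'=\pi$. Assume otherwise.

\paragraph{Step 1: Two sets of categories.}
If $\xi$ vanishes everywhere, \eqref{e:I0} gives $y_0'=(1+w_0)y_0$. Equality of the totals then gives $\eta=0$. The same argument applies with $\xi$ and $\eta$ exchanged. So neither vanishes everywhere. As both have total zero, each takes both signs on sets of positive measure.

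Choose $\sigma\in\{-1,1\}$ with $\sigma w_0\ge0$, and let
\[
K=\{k:\sigma\xi_k<0\},\qquad L=\{l:\sigma\eta_l<0\}.
\]
Both sets have positive measure. Equation \eqref{e:I0} at $z=0$ shows that $\sigma\eta>0$ on $K$ and $\sigma\xi>0$ on $L$. Hence $K$ and $L$ are disjoint, and $\xi\eta<0$ on their union.

\paragraph{Step 2: The cross products.}
I claim that $st'>1$ and $s't>1$ on $(K\cup L)\setminus N$. This is immediate if $\alpha,\beta\ge0$, since one of them is positive. Otherwise one shift is negative, and $st\ge1$ forces the other to be positive. Then
\[
(s'-s)(t'-t)=\frac{\alpha\beta\,\xi\eta}{x_0x_0'y_1y_1'}>0 .
\]
So $s$ and $t$ move strictly in the same direction. Both $st'$ and $s't$ therefore exceed $\min(st,s't')\ge1$, which proves the claim. On $N$, both cross products equal one.

\paragraph{Step 3: Uniqueness.}
By Step 2 and \eqref{e:I1}--\eqref{e:I2}, every $k\in K$ and $l\in L$ satisfy
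\[
\sigma w_0t_k\le\sigma w_1,\qquad \sigma w_1s_l\le\sigma w_0 .
\]
Each inequality is strict when its category lies outside $N$. Since $N$ is not divisible, it cannot contain both $K$ and $L$ up to null sets. So $k$ and $l$ can be chosen with at least one strict inequality. This gives $\sigma w_0\,s_lt_k<\sigma w_0$, which contradicts $\sigma w_0\ge0$ and $s_lt_k\ge1$.

\paragraph{Step 4: Weak dominance and necessity.}
Under weak dominance, every completion satisfies Assumption~\ref{a:mlr} and \eqref{e:attain}. The identified set is then the set of all completions, with or without Assumption~\ref{a:mlr}.

Finally, let $N$ be divisible. Applying Assumption~\ref{a:mlr} with $l\in N$ gives $t\ge1$, and applying it with $k\in N$ gives $s\ge1$. So weak dominance holds, and Lemma~\ref{l:inert} supplies uncountably many points of the identified set. \qed

\subsection{Proof of Theorem~\ref{t:test}}

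Every completion has $0<x_{1k}<p_0+\alpha_k$. So Condition~\ref{c:test} implies $\alpha\ge0$. If also $\beta\ge0$, Theorem~\ref{t:main} applies. Otherwise the condition gives $\alpha>0$, and no category is inert. It remains to show that, in this case, the completion $\pi$ in the condition is the only one. Let $\pi'\ne\pi$ be another, and define
\[
\tilde t_k=1+\frac{\beta_kx_{1k}'}{x_{1k}y_{1k}} .
\]

\paragraph{Step 1: An ordering.}
We have $s_l\tilde t_k>1$ for all $k,l$. If $\beta_k\ge0$, this follows from $s_l>1$. If $\beta_k<0$, it follows from
\[
1-\tilde t_k<\frac{(p_0+\alpha_k)\beta_k^-}{x_{1k}y_{1k}}\le\frac{\alpha_l}{x_{1l}}=1-\frac1{s_l}.
\]
In particular, $B=\alpha y_1+\beta x_1'=x_1y_1(\tilde t-1/s)$ is positive in every category.

\paragraph{Step 2: Two identities.}
Since $x_1'y_0-x_0'y_1=B$, equation \eqref{e:I2} reads
\[
w_1s-w_0=\frac{\eta B}{x_0y_0y_1}.
\]
Next,
\[
\beta x_1'=x_1'y_0'-x_1'y_1'=(1+w_0)s'x_0y_0-(1+w_1)x_1y_1 .
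\]
Dividing by $x_1y_1$ gives $w_1=(1+w_0)s'x_0y_0/(x_1y_1)-\tilde t$. Therefore
\[
w_0\tilde t-w_1
=\frac{1+w_0}{x_0'x_1y_1}\bigl(x_0'x_1y_1+\beta x_0'x_1'-x_1'x_0y_0\bigr)
=\frac{(1+w_0)\,\xi B}{x_0'x_1y_1}.
\]
The last equality uses $y_0=y_1+\beta$ and $x_0'x_1-x_1'x_0=\alpha\xi$.

\paragraph{Step 3: Uniqueness.}
Step 1 of Section~\ref{ap:main} applies to any two distinct completions. With $\sigma$, $k\in K$ and $l\in L$ as there, the two identities give $\sigma w_0\tilde t_k<\sigma w_1$ and $\sigma w_1s_l<\sigma w_0$. Hence $\sigma w_0\,s_l\tilde t_k<\sigma w_0$. This contradicts $\sigma w_0\ge0$ and $s_l\tilde t_k>1$. \qed

\subsection{Proof of Proposition~\ref{p:exist}}

Let $S=\{x_0\ge0:\sum_kx_{0k}=p_0\}$. For $x_0\in S$, define in turn
\[
x_1=x_0+\alpha,\qquad
\lambda_1=\frac{1-p_1}{\sum_lm_{1l}/x_{1l}},\qquad
y_{1k}=\frac{\lambda_1m_{1k}}{x_{1k}},\qquad y_0=y_1+\beta .
\]
Since $\alpha_k\le x_{1k}\le p_0+\alpha_k$, we have $\lambda_1\ge\underline\lambda$. By \eqref{e:closed} and $\gamma<1$,
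\[
y_{1k}\ge\frac{\underline\lambda\,m_{1k}}{p_0+\alpha_k}>\beta_k^- .
\]
So $y_0$ is positive, and its total is $1-p_0$. Map $x_0$ to the point of $S$ proportional to $(m_{0k}/y_{0k})_k$. This map is continuous, so it has a fixed point by Brouwer's theorem. The fixed point is positive and solves \eqref{e:prod}--\eqref{e:lin}. It satisfies Condition~\ref{c:test}, because
\[
\frac{\alpha_l}{x_{1l}}\ge\gamma\ge\frac{(p_0+\alpha_k)\beta_k^-}{\lambda_1m_{1k}}.
\]
No category is inert, so the two preceding proofs show that there is no other completion. \qed

\subsection{Proof of Theorem~\ref{t:signs}}\label{ap:signs}

Case (i) is identifying by Lemma~\ref{l:inert}. Case (ii) is identifying by Theorem~\ref{t:main}, after relabeling $Z$ if necessary. For each remaining feasible pattern, I construct a table whose identified set has at least two points.

\paragraph{Step 1: Two or more inert categories.}
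By Lemma~\ref{l:inert}, the two shifts in category $k$ have a common sign $\kappa_k\in\{-1,0,1\}$. Let $Y_0=Y_1$ be uniform, with
\[
\Prb(D_0=1\mid Y_0=k)=\tfrac12,\qquad \Prb(D_1=1\mid Y_0=k)=\tfrac12+\tfrac14\kappa_k .
\]
This population satisfies the assumptions and has the given pattern. Here $\alpha=\beta$, and the ranges in \eqref{e:ranges} have positive length, so \eqref{e:attain} holds strictly. It therefore holds for the completions $\pi^\mu$ of Lemma~\ref{l:inert} when $\mu$ is near one.

\paragraph{Step 2: Normalizing the other patterns.}
Now suppose that no category is inert and that shifts of both signs occur. Take a population with this pattern, and relabel $Z$ so that $\lambda_1\ge\lambda_0$. By \eqref{e:ratio},
\begin{equation}\label{e:types}
\alpha_k>0\ \text{ or }\ \beta_k<0\qquad\text{for every }k .
\end{equation}
Since $\sum_k(\alpha_k-\beta_k)=0$, some category has $\alpha_k\le\beta_k$. By \eqref{e:types}, its signs are $(+,+)$ or $(-,-)$. Relabeling $D$ sends $(\alpha,\beta)$ to $(-\beta,-\alpha)$ and preserves \eqref{e:types}. So we may assume that category 1 has signs $(+,+)$. Some shift is negative, and by \eqref{e:types} its category has $\beta<0$. Call this category 2, with signs $(\kappa,-)$, $\kappa\in\{-1,0,1\}$.

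\paragraph{Step 3: Two categories.}
Call a completion \emph{regular} if the $2q$ product equations and the two totals have a nonsingular Jacobian with respect to $(x_0,y_0,\lambda_0,\lambda_1)$. For table \eqref{e:base}, eliminating the totals and the multipliers leaves a line and a conic, which meet at two simple roots. Both completions are therefore regular. Both have $\lambda_1>\lambda_0$, by \eqref{e:ratio} in category 2.

\paragraph{Step 4: Blocks for the other categories.}
For each $k\ge3$, take unnormalized cells
\[
(a_0,a_1,b_0,b_1)=(1+\hat\alpha,\,1,\,1,\,1+\hat\beta),
\]
where $\hat\alpha$ and $\hat\beta$ are small and have the signs required for $k$. Use the multipliers of either completion from Step 3. As $\hat\alpha,\hat\beta\to0$, we have $G\to\lambda_1-\lambda_0>0$. So we can fix $\hat\alpha$ and $\hat\beta$ such that, for both completions,
\[
\hat\alpha M_0-\hat\beta<G,\qquad G^2+4\hat\alpha\hat\beta M_0>0 .
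\]
The function $x_0\mapsto\hat\alpha M_0/x_0-\hat\beta x_0$ in \eqref{e:cat} is thus below $G$ at $x_0=1$. If $\hat\alpha>0$, it tends to infinity at zero, giving a root in $(0,1)$. If $\hat\beta<0$, it tends to infinity at infinity, giving a root in $(1,\infty)$. By \eqref{e:types}, each block has a positive solution, and a block with signs $(+,-)$ has two. By \eqref{e:J}, each solution has $J\ne0$.

\paragraph{Step 5: Assembling the table.}
Start from \eqref{e:base}. Add $\kappa\varepsilon$ to $a_{02}$, and append the blocks of Step 4 multiplied by $\varepsilon$. Adjust $b_{01}$ and $b_{11}$ so that the cells sum to one at each instrument value. For small $\varepsilon>0$, this table has the required pattern.

For $k\ge3$, write the missing cells as $\varepsilon$ times new unknowns, and divide the product equations by $\varepsilon^2$. The resulting system is polynomial in $\varepsilon$. At $\varepsilon=0$ it consists of the system of Step 3, which does not involve the new unknowns, and the block equations of Step 4. Choose either completion from Step 3 and any corresponding solution in each block. The Jacobian at this point is block triangular with nonsingular diagonal blocks.

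By the implicit function theorem, each such choice continues to a regular completion for small $\varepsilon>0$, and different choices give different completions. The strict inequalities \eqref{e:attain} persist by continuity. The identified set therefore has at least $2^{1+j}$ points, where $j$ is the number of categories $k\ge3$ with signs $(+,-)$. \qed

\subsection{Proof of Proposition~\ref{p:count}}

\paragraph{Lower bound.}
In Steps 3--5 of Section~\ref{ap:signs}, give every category $k\ge3$ the signs $(+,-)$. The resulting table has $p_1>p_0$, and it has $2^{q-1}$ regular completions that satisfy \eqref{e:attain} strictly. By the implicit function theorem, so does every nearby table.

\paragraph{Upper bound.}
Consider the open set of pairs of a table and a $\pi$ for which all cells are positive. On this set define
\[
H_{zk}=\log\frac{x_{zk}y_{zk}}{m_{zk}}-\log\frac{x_{z1}y_{z1}}{m_{z1}},\qquad z=0,1,\quad k\ge2 .
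\]
Completions are the zeros of $H$. The map $H$ is a submersion. To see this, fix $z$ and any $h\in\R^q$. Hold $\pi$ and $b$ fixed, and move $a_{zk}$ at the rate $-(h_k+c)a_{zk}x_{zk}/\pi_{0k}$, with $c$ chosen so that the rates sum to zero. Then $H_{zk}$ moves at the rate $h_k-h_1$, and the components for the other instrument value do not move.

The zero set of $H$ is thus a smooth manifold. Apply Sard's theorem to its projection onto the space of tables. For almost every table, the square Jacobian of $H$ with respect to $\pi$ is nonsingular at every completion. Each completion is then a nonsingular, hence isolated, complex solution of
\[
m_{z1}x_{zk}y_{zk}-m_{zk}x_{z1}y_{z1}=0,\qquad z=0,1,\quad k\ge2 .
\]
These $2(q-1)$ equations are affine in the $q-1$ free coordinates of $\pi_0$, and also in those of $\pi_1$. The multihomogeneous B\'ezout theorem \citep{ms} states that $2n$ polynomials on $\mathbb C^n\times\mathbb C^n$, each of degree at most one in each group of variables, have at most $\binom{2n}{n}$ isolated common zeros. Take $n=q-1$. \qed

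\subsection{Proof of Theorem~\ref{t:three}}

\paragraph{Step 1: Identification.}
Every completion, together with its multipliers, lies on the solution line of \eqref{e:linear}. In an affine coordinate on this line, each $P_{0k}$ has degree at most two. Two linearly independent such polynomials have a nonzero linear combination of degree at most one. This combination vanishes at every completion, and the true $\pi$ is a completion. So it has degree exactly one, and its root determines $\pi$.

\paragraph{Step 2: The parameter space.}
Given $\theta\in\Theta$, let $f_{zk}=x_{zk}/\pi_{0k}$. Association similarity requires
\[
f_{zk}=\frac{\lambda_ze_{zk}}{1-e_{zk}+\lambda_ze_{zk}},\qquad
\sum_k\pi_{0k}f_{zk}=\sum_k\pi_{1k}e_{zk}=p_z .
\]
As a function of $\lambda_z$, the first sum rises from zero to one with positive derivative. Hence $\lambda_z$ and all the cells are uniquely determined real-analytic functions of $\theta$.

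Every $\theta$ near a point with $e\equiv1/2$ is generated by a population. Draw $Y_0$ and $Y_1$ independently from $\pi_0$ and $\pi_1$. Given $Y_0=k$ and $Y_1=l$, draw the $D_z$ independently with probabilities $f_{zk}+e_{zl}-p_z$, which are close to $1/2$. This reproduces all the cells.

\paragraph{Step 3: Reduction to one point.}
A direction $(\xi,\eta,\dot\lambda)$ for $(\pi_0,\pi_1,\lambda)$ lies in the kernel of \eqref{e:linear} if and only if $\sum_k\xi_k=\sum_k\eta_k=0$ and there is a vector $\zeta$ with
\begin{equation}\label{e:kernel}
y_{zk}\xi_k+x_{zk}\eta_k-m_{zk}\dot\lambda_z=\zeta_k\qquad\text{for all }z,k .
\end{equation}
At the true solution plus $r$ times this direction, $P_{0k}=r\zeta_k+r^2\xi_k\eta_k$.

Take as the direction the vector of signed maximal minors of the coefficient matrix of \eqref{e:linear}. It lies in the kernel, is analytic in $\theta$, and is nonzero exactly when the rank is $2q+2$. Define
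\[
W(\theta)=\zeta_1\xi_2\eta_2-\zeta_2\xi_1\eta_1 .
\]
Condition~\ref{c:rank} holds wherever $W\ne0$. The function $W$ is analytic on the connected set $\Theta$. Its zero set is therefore closed and null, provided $W$ is nonzero at one point.

\paragraph{Step 4: A point with $W\ne0$.}
Let $\pi_{01}=4/5$ and $\pi_{11}=1/3$, and spread the remaining masses equally over $k\ge2$. For $z=0,1$, let $e_{zk}=p_z$ for all $k$, with $p_0\ne p_1$. Let $e_{21}=1/5$, and $e_{2k}=1/2$ for $k\ge2$. Then $\lambda=(1,1,2)$, $f_{21}=1/3$, and $f_{2k}=2/3$ for $k\ge2$.

Write $\hat\xi=\xi/\pi_0$, $\hat\eta=\eta/\pi_1$ and $\hat\zeta=\zeta/(\pi_0\pi_1)$. Equation \eqref{e:kernel} becomes
\[
(1-e_z)\hat\xi+f_z\hat\eta-\hat\zeta=e_z(1-f_z)\dot\lambda_z .
\]
For $z=0,1$, it says that $(1-p_z)(\hat\xi-\hat\zeta)+p_z(\hat\eta-\hat\zeta)$ is constant across categories. Since $p_0\ne p_1$, we get $\hat\xi=\hat\zeta+c_0$ and $\hat\eta=\hat\zeta+c_1$ for constants $c_0,c_1$. For $z=2$, it then reads
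\[
\hat\zeta_1+6c_0+\tfrac52c_1=\dot\lambda_2,\qquad
\hat\zeta_k+3c_0+4c_1=\dot\lambda_2\quad(k\ge2).
\]
So $\hat\zeta_k=\hat\zeta_2$ for $k\ge2$. The zero totals give $c_0=-(4\hat\zeta_1+\hat\zeta_2)/5$ and $c_1=-(\hat\zeta_1+2\hat\zeta_2)/3$. Equating the two expressions for $\dot\lambda_2$ yields $3\hat\zeta_1+2\hat\zeta_2=0$.

The kernel is thus one-dimensional, and the rank is $2q+2$. Up to a common nonzero factor,
\[
(\hat\zeta_1,\hat\zeta_2)=(2,-3),\qquad
(\hat\xi_1,\hat\xi_2)=(1,-4),\qquad
(\hat\eta_1,\hat\eta_2)=(\tfrac{10}3,-\tfrac53).
\]
The products $\xi_1\eta_1$ and $\xi_2\eta_2$ are positive, while $\zeta_1$ and $\zeta_2$ have opposite signs. Hence $W\ne0$. \qed

\end{document}
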